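\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\De}{\Delta}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\be}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
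\newcommand{\vt}{\vartheta}

\title{The limit of optimal play in finite stochastic games\\ with generic payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a finite two-player zero-sum stochastic game has a limit $v$ as the weights of the stages, assumed nonincreasing, go to $0$. We study whether optimal play has a limit as well. Fix the transitions, and take any payoff function outside a certain nowhere dense semi-algebraic set. We prove that, under arbitrary optimal strategies, the path of the empirical occupation measure converges in law, and that its limit is driven by a finite continuous-time Markov chain. The limit is the same for $n$-stage games, discounted games and all other nonincreasing weights, and it is determined by the derivative of $v$ with respect to the payoffs. For arbitrary payoffs, the expected occupation measure converges to the derivative of $v$ in the directions tangent to a finite stratification of the space of payoffs. The results also cover asymptotically optimal stationary strategies of discounted games. Examples show that genericity is needed for the uniqueness of the limit, and that asymptotically optimal Markov strategies cannot be included.
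\end{abstract}

\section{Introduction}
Consider a Markov chain on a finite set $\Om$, with a payoff $g\in\RR^\Om$. Its long-run average payoff is $\Pi g$, where the matrix $\Pi$ gives the limit frequencies of the states, and Ces\`aro and Abel means lead to the same $\Pi$. Thus the limit occupation measure does not depend on which of these means is used, and it is the derivative of the limit payoff with respect to $g$.

When one decision maker controls the chain optimally, both statements remain true wherever the limit value is differentiable in $g$. Indeed, the values are convex in $g$, optimal occupation measures are subgradients, and subgradients pass to the limit. With two opposed players convexity is lost. Moreover, the weights of the stages may matter even when optimal play is unique.

\begin{example}\label{ex1}
Take the absorbing game $\left(\begin{smallmatrix}1^*&0\\0&1\end{smallmatrix}\right)$, where the star means that the payoff $1$ is received forever. In the $\la$-discounted game, the optimal strategies give probability $\sqrt\la/(1+\sqrt\la)$ to the first action (see \cite[Example 14]{SV}). The probability of absorption at each stage is equivalent to $\la$. Hence the probability of no absorption during the first fraction $t$ of the total weight tends to $1-t$.

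Now write the total value of the $n$-stage game as $n-\ell_n$. With $n+1$ stages to go, the unique optimal mixed actions give probability $1/(\ell_n+2)$ to the first action, and $\ell_{n+1}=\ell_n+1/(\ell_n+2)$. So $\ell_n^2\sim 2n$, and the probability of absorption at that stage is equivalent to $1/(2n)$. The probability of no absorption during the first fraction $t$ of the game now tends to $\sqrt{1-t}$.
\end{example}

This example relies on an equality between two payoffs. We will show that, in any finite stochastic game, such a discrepancy requires an algebraic relation between the payoffs. For all other payoffs, optimal play has a single limit, which can be read from the derivative of the limit value.

\subsection{From optimal strategies to occupation measures}
A stochastic game \cite{Sh} has a finite set of states $\Om$, finite sets of actions $\I$ and $\J$, a transition $q:S\to\De(\Om)$ and a payoff $g\in\RR^S$, where $S:=\Om\times\I\times\J$. At stage $m$, knowing the past and the state $\om_m$, the players simultaneously choose $i_m$ and $j_m$. We put $s_m:=(\om_m,i_m,j_m)$, and the next state has law $q(\cdot|s_m)$. \emph{The data $\Om,\I,\J,q$ are arbitrary and fixed throughout, while $g$ varies.}

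An \emph{evaluation} is a nonincreasing sequence $\theta=(\theta_m)_{m\ge1}$ of nonnegative numbers with sum $1$. In the game $\Ga_\theta(\om)$, which starts from $\om$, player 1 maximizes and player 2 minimizes the expectation of $\sum_m\theta_mg(s_m)$. Its value is $v_\theta(\om)$. The $n$-stage game has $\theta_m=1/n$ for $m\le n$. The discounted game $\Ga_\la$, with value $v_\la$, has $\theta_m=\la(1-\la)^{m-1}$. Bewley and Kohlberg \cite{BK} proved that these two families of values have a common limit $v=v(g)\in\RR^\Om$. More generally, $v_\theta\to v$ as $\theta_1\to0$ \cite{NS,Z}.

Each game can be seen as being played on $[0,1]$. For $t\in[0,1)$, let $m(t)$ be the first stage $m$ such that $\theta_1+\dots+\theta_m>t$. The \emph{empirical occupation measure up to time $t$} is the random vector $Z_t\in\RR^S$ given by
\[
Z_t(s):=\int_0^t\mathbf 1_{\{s_{m(r)}=s\}}\,dr .
\]
The \emph{occupation measure} of a pair of strategies is $\pi:=\EE[Z_1]\in\De(S)$, and the payoff of the pair is $\langle\pi,g\rangle$.

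Jaffuel and Oliu-Barton \cite{JO} considered a fixed family of stationary strategies whose probabilities are asymptotic to multiples of powers of $\la$. They showed that, in $\Ga_\la$, the position at time $t$ has a limit of the form $\mu(1-t)^{-A}M$. Here $\mu$ is an entrance law into some classes of states, $A$ is a generator on these classes, and $M$ gives the frequencies inside each class. This leaves open whether the limit is attached to the game or only to the chosen family, and what happens for other evaluations.

Sorin and Vigeral \cite{SV} studied limit occupation measures of almost optimal stationary strategies, mainly in absorbing games, and observed that they need not be unique. Other works deal with the single quantity $\EE\langle Z_t,g\rangle$, following \cite{SVV}. It tends to $tv(\om)$ under optimal strategies of discounted games \cite{COZ}. The same holds under suitably constructed, asymptotically optimal Markov strategies in $n$-stage games \cite{RZ}, and in some classes of games with general weights \cite{O}.

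\subsection{Main results}
We prove that there is an open, dense, semi-algebraic set $\mathcal G\subset\RR^S$ such that, for every $g\in\mathcal G$, the Jacobian matrix of the limit value factors as
\begin{equation}\label{fact}
Dv(g)=\mu(\Id-A)^{-1}M,
\end{equation}
and such that, as $\theta_1\to0$, under any optimal strategies of $\Ga_\theta(\om)$,
\begin{equation}\label{law}
(Z_t)_{t\in[0,1]}\ \longrightarrow\ \Big(\int_0^tM(Y_r,\cdot)\,dr\Big)_{t\in[0,1]}\quad\text{in law}
\end{equation}
(Theorem~\ref{main}). Here $Y$ is the Markov chain with initial law $\mu(\om,\cdot)$ and generator $A/(1-t)$ at time $t$. The matrices $\mu$, $A$ and $M$ can be computed from $Dv(g)$. There is no ergodicity or aperiodicity assumption. The strategies may depend on the whole history, and need not depend regularly on $\theta$.

This result follows from one which holds for all payoffs (Theorem~\ref{env}). The space $\RR^S$ splits into finitely many smooth strata, and $\langle\pi,f\rangle$ converges to the derivative of $v(\cdot)(\om)$ along every direction $f$ tangent to the stratum of $g$.

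For a fixed game, the link between optimal strategies and derivatives of the value goes back to Mills \cite{Mi}. Formulas along strata are familiar in nonsmooth analysis \cite{BDLS,BP}, also for limits of gradients of a definable family of functions \cite{Sc}. The difficulty here is that $(v_\theta)_\theta$ is not such a family, and optimal strategies change from stage to stage with no known regularity.

Section~\ref{stat} treats stationary strategies in discounted games. The general case, in Section~\ref{general}, has two ingredients. The first is a Lipschitz solution of the Shapley equation differentiated with respect to the payoffs. We obtain it from the finiteness principle of Fefferman and Shvartsman \cite{FS}, which reduces its existence to a semi-algebraic statement. The second is that the continuation values, sampled along an arithmetic progression of stages, have vanishing total variation before any time $t<1$. Section~\ref{ill} illustrates \eqref{fact}, and shows that \eqref{law} can fail for asymptotically optimal Markov strategies on an open set of payoffs.

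\subsection{Notation}
We put $d:=|\Om|$, and $\|\cdot\|$ is always the maximum norm. Measures are row vectors, and functions on $S$ are extended bilinearly to mixed actions. For $\la\in(0,1]$ and $w\in\RR^\Om$, let
\[
H_\la[w](s):=\la g(s)+(1-\la)\sum_{\om'}q(\om'|s)w(\om'),\qquad \Phi_\la(w)(\om):=\operatorname{val}H_\la[w](\om,\cdot,\cdot).
\]
Then
\begin{equation}\label{lip}
\|\Phi_\la(w)-\Phi_{\la'}(w')\|\le(1-\la)\|w-w'\|+|\la-\la'|\,(\|g\|+\|w'\|).
\end{equation}
Given $\theta$, let $r_m:=\sum_{k\ge m}\theta_k$. If $r_m>0$, let $\la_m:=\theta_m/r_m$, and let $w_m\in\RR^\Om$ be the value for the evaluation $(\theta_k/r_m)_{k\ge m}$. Otherwise let $w_m:=0$. The Shapley equations read $w_m=\Phi_{\la_m}(w_{m+1})$ and $v_\la=\Phi_\la(v_\la)$.

\begin{definition}
A pair of strategies is \emph{locally $\de$-optimal} in $\Ga_\theta(\om)$ if, almost surely under this pair, at each stage $m$ with $\theta_m>0$ both mixed actions are $\de\la_m$-optimal in the matrix game $H_{\la_m}[w_{m+1}](\om_m,\cdot,\cdot)$.
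\end{definition}

\begin{definition}\label{adm}
Fix $g$ and $\om$. A sequence of evaluations and strategy pairs $(\theta^n,\sigma^n,\tau^n)_n$ is \emph{admissible} if $\theta^n_1\to0$ and if, for some $\de_n\to0$, one of the following holds:
\begin{itemize}
\item[$(a)$] each $(\sigma^n,\tau^n)$ is locally $\de_n$-optimal in $\Ga_{\theta^n}(\om)$;
\item[$(b)$] each $\theta^n$ is a discounted evaluation, and $\sigma^n$, $\tau^n$ are stationary and $\de_n$-optimal from every initial state.
\end{itemize}
\end{definition}

Optimal strategies fall under $(a)$, by the following standard fact.

\begin{lemma}\label{loc}
Every pair of optimal strategies of $\Ga_\theta(\om)$ is locally $0$-optimal.
\end{lemma}
\begin{proof}
We may assume $\theta_1<1$. Let $x,y$ be the first mixed actions. Let $c(i,j,\om')\le w_2(\om')$ be the normalized amount guaranteed by the continuation strategy of player 1 after $(i,j,\om')$. For every $j$,
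\[
w_1(\om)\le\sum_ix_i\Big(\la_1g(\om,i,j)+(1-\la_1)\sum_{\om'}q(\om'|\om,i,j)c(i,j,\om')\Big)\le H_{\la_1}[w_2](\om,x,j).
\]
So $x$ is optimal in the matrix game, and similarly so is $y$. Both inequalities are then equalities when $y_j>0$. Hence the continuation strategy of player 1 is optimal after each $(i,j,\om')$ of positive probability. The same holds for player 2, and we conclude by induction.
\end{proof}

We use the basic properties of semi-algebraic sets \cite{BCR}: stability under first-order definitions, existence of semi-algebraic selections, smoothness outside a set of lower dimension, and Puiseux expansions in one variable. In particular, $(\la,g)\mapsto v_\la$ and $g\mapsto v(g)$ are semi-algebraic. A property holds for \emph{generic} points of an open set if it holds outside a nowhere dense semi-algebraic subset.

A \emph{parametrization} is a semi-algebraic $C^1$ map $p\mapsto g_p\in\RR^S$, defined on an open set $O\subset\RR^k$, such that $p\mapsto v(g_p)$ is also $C^1$. Given a parametrization, $\partial$ is the derivative with respect to one fixed coordinate of $p$, all quantities refer to the payoff $g=g_p$, and
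\[
f:=\partial g_p\in\RR^S,\qquad \bar u:=\partial\big(v(g_p)\big)\in\RR^\Om .
\]
The next two lemmas will be used together. The first is a form of the Puiseux theorem with parameters.

\begin{lemma}\label{der}
Let $\phi:O\times(0,1]\to\RR$ be semi-algebraic. For generic $p$ there is $C$ such that, for all small $\la$, the function $\phi(\cdot,\la)$ is differentiable at $p$ and $|\partial\phi(p,\la)|\le C|\phi(p,\la)|$.
\end{lemma}
\begin{proof}
The set where the conclusion fails is semi-algebraic. Suppose that it has nonempty interior. Outside the zeros of some nonzero polynomial $P(p,\la)$, the function $\phi$ is $C^1$ and the signs of $\phi$ and $\partial\phi$ are locally constant. Dividing by a power of $\la$, we may assume $P(\cdot,0)\not\equiv0$. Hence there are a ball $O'$ on which the conclusion fails and $\la_0>0$ such that, on $O'\times(0,\la_0)$, $\phi$ is $C^1$ and both signs are constant. Neither sign can be $0$.

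For $p\in O'$, the semi-algebraic function $\la\mapsto|\partial\phi/\phi|$ is unbounded near $0$, so it tends to infinity. Take a segment of $O'$ in the direction of $\partial$. By Fatou's lemma, $|\ln(\phi(p,\la)/\phi(p',\la))|\to\infty$ for any two distinct points $p,p'$ of this segment. The leading Puiseux exponent of $\phi(p,\cdot)$ is then an injective map from a segment to $\mathbb Q$, which is impossible.
\end{proof}

\begin{lemma}\label{sel}
Let $X$ be a nonempty semi-algebraic set. Let $\mathcal P(p,\la,C,z)$ be a semi-algebraic property on $O\times(0,1]\times\RR_+\times X$ which remains true when $C$ increases. Assume that for each semi-algebraic map $z:O\times(0,1]\to X$, and for generic $p$, there is $C$ such that $\mathcal P(p,\la,C,z(p,\la))$ holds for all small $\la$. Then for generic $p$ there is $C$ such that, for all small $\la$, $\mathcal P(p,\la,C,z)$ holds for all $z\in X$.
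\end{lemma}
\begin{proof}
Let $C^*(p,\la)\in[0,\infty]$ be the infimum of the $C$ for which the property holds for all $z$, and let $C':=\frac12\min\{C^*,1/\la\}$. Select $z(p,\la)$ semi-algebraically so that $\mathcal P(p,\la,C',z(p,\la))$ fails whenever $C^*>0$. By assumption, for generic $p$ the function $C'(p,\cdot)$ is bounded near $0$. Hence so is $C^*(p,\cdot)$.
\end{proof}

\section{The stationary case}\label{stat}
For stationary strategies $x\in\De(\I)^\Om$ and $y\in\De(\J)^\Om$, let $Q^{x,y}$ be the induced transition matrix. Let $\pi_\la(x,y)$ be the $\Om\times S$ matrix whose row $\om$ is the occupation measure of $(x,y)$ in $\Ga_\la(\om)$.

\subsection{The form of the limit}
\begin{definition}
A \emph{limit chain} consists of a family $\R$ of disjoint subsets of $\Om$, an $\Om\times\R$ stochastic matrix $\mu$ with $\mu(\om,R)=1$ for $\om\in R$, a Markov generator $A$ on $\R$, and an $\R\times S$ stochastic matrix $M$ whose row $R$ is supported by $R\times\I\times\J$.
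\end{definition}

The following result is due to Jaffuel and Oliu-Barton \cite{JO}. We include a short proof by resolvents.

\begin{proposition}\label{form}
If $\la\mapsto(x_\la,y_\la)$ is semi-algebraic, there is a limit chain such that $\lim_{\la\to0}\pi_\la(x_\la,y_\la)=\mu(\Id-A)^{-1}M$.
\end{proposition}
\begin{proof}
Let $K_\la:=\frac{1-\la}{\la}(Q^{x_\la,y_\la}-\Id)$, so that the marginal of $\pi_\la(x_\la,y_\la)$ on the states is $(\Id-K_\la)^{-1}$. For $a>0$, the matrix $a(a\Id-K_\la)^{-1}$ is stochastic and semi-algebraic in $(a,\la)$. Hence $J_a:=\lim_{\la\to0}(a\Id-K_\la)^{-1}$ and $E:=\lim_{a\to\infty}aJ_a$ exist. The matrices $J_a$ commute and satisfy $J_a-J_b=(b-a)J_aJ_b$. Letting $b\to\infty$ gives $J_a=J_aE=EJ_a$, and then $E^2=E$.

The stochastic matrix $E$ is therefore its own ergodic limit. So $E=\mu\bar M$ and $\bar M\mu=\Id$, where $\R$ is the set of its recurrence classes, $\mu$ gives the entrance probabilities and $\bar M$ the invariant measures. The matrices $\tilde J_a:=\bar MJ_a\mu$ satisfy the same resolvent equation, and $a\tilde J_a$ is stochastic and tends to $\Id$. It follows that $\tilde J_a=(a\Id-A)^{-1}$ for some $A$, and that $A=\lim_{a\to\infty}a(a\tilde J_a-\Id)$ is a generator. Thus $J_1=EJ_1E=\mu(\Id-A)^{-1}\bar M$. Finally, put $M(R,(\om,i,j)):=\bar M(R,\om)x_i(\om)y_j(\om)$, where $(x,y):=\lim_{\la\to0}(x_\la,y_\la)$.
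\end{proof}

\begin{remark}\label{read}
This limit chain can be recovered from the limit matrix $\Pi:=\mu(\Id-A)^{-1}M$. Indeed, $J_1$ is the marginal of $\Pi$ on the states, and $E$ is the projection onto the range of $J_1$ along its kernel. This gives $\R$, $\mu$ and $\bar M$. Then $(\Id-A)^{-1}=\bar MJ_1\mu$ and $M=(\Id-A)\bar M\Pi$.
\end{remark}

\subsection{Almost optimal strategies}
\begin{proposition}\label{bound}
Fix a parametrization. For generic $p$ there is $C$ such that, for all small $\la$, all $\de\ge0$, and all stationary $x,y$ which are $\de$-optimal in $\Ga_\la$ from every state,
\[
\|\pi_\la(x,y)f-\bar u\|\le C\big(\de+\|v_\la-v\|\big).
\]
\end{proposition}
\begin{proof}
We may take for $\de$ its least possible value, which is a semi-algebraic function of $(p,\la,x,y)$. By Lemma~\ref{sel}, we may assume that $x$ and $y$ are semi-algebraic functions of $(p,\la)$. Let $\ga:=\pi_\la(x,y)g_p$ be the payoff vector. By Lemma~\ref{der}, for generic $p$ there is $C_0$ such that, for small $\la$,
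\begin{equation}\label{logder}
|\partial x_i(\om)|\le C_0x_i(\om),\qquad|\partial y_j(\om)|\le C_0y_j(\om),\qquad\|\partial\ga-\bar u\|\le C_0\|\ga-v\|.
\end{equation}
Put $a_i(\om):=H_\la[\ga](\om,i,y(\om))-\ga(\om)$ and $a'_j(\om):=H_\la[\ga](\om,x(\om),j)-\ga(\om)$, and let $G:=(\Id-(1-\la)Q^{x,y})^{-1}$. Differentiate the identity $\ga(\om)=H_\la[\ga](\om,x(\om),y(\om))$. As $\sum_i\partial x_i=\sum_j\partial y_j=0$, we get
\begin{equation}\label{dga}
\partial\ga=\pi_\la(x,y)f+\sum_\om G(\cdot,\om)\Big(\sum_i\partial x_i(\om)a_i(\om)+\sum_j\partial y_j(\om)a'_j(\om)\Big).
\end{equation}

Fix $\om$ and $i$ with $a_i(\om)>0$. Modify $x$ at $\om$ only: play $i$ with probability $x_i(\om)$, and play $x(\om)$ otherwise. This gives a strategy $x'\le2x$, a matrix $G'$ and a payoff vector $\ga'$, with
\[
G'(\cdot,\om)\,x_i(\om)a_i(\om)=\ga'-\ga\le2\de .
\]
For the chain killed with probability $\la$ at each stage, $G(\om',\om)$ is the probability of reaching $\om$ from $\om'$, divided by the probability of never returning to $\om$ from $\om$. The numerator does not depend on $x(\om)$, and the denominator is linear in $x(\om)$ with nonnegative coefficients. Hence $G'(\cdot,\om)\ge G(\cdot,\om)/2$, and $G(\cdot,\om)x_i(\om)a_i(\om)\le4\de$.

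Since $\sum_ix_i(\om)a_i(\om)=0$, it follows that $G(\cdot,\om)\sum_ix_i(\om)|a_i(\om)|\le8|\I|\de$. A similar bound holds for player 2. By \eqref{logder}, the sum over $\om$ in \eqref{dga} has norm at most $8C_0d(|\I|+|\J|)\de$. We conclude with the last inequality in \eqref{logder} and $\|\ga-v\|\le\de+\|v_\la-v\|$.
\end{proof}

\section{The general case}\label{general}
We now consider all admissible sequences. By Lemma~\ref{loc}, these include every sequence of optimal pairs for evaluations with $\theta^n_1\to0$.

\begin{theorem}\label{env}
There is a partition of $\RR^S$ into finitely many semi-algebraic $C^1$ submanifolds, called strata, such that $v$ is $C^1$ on each stratum and the following holds. Let $g$ belong to the stratum $\Sigma$, let $f$ be tangent to $\Sigma$ at $g$, and let $\om\in\Om$. Then the occupation measures $\pi^n$ of any admissible sequence for $g$ and $\om$ satisfy
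\[
\lim_{n\to\infty}\langle\pi^n,f\rangle=\big(D(v|_\Sigma)(g)f\big)(\om).
\]
\end{theorem}

Let $\mathcal G$ be the union of the open strata. It is open, dense and semi-algebraic, so its complement lies in an algebraic hypersurface.

\begin{theorem}\label{main}
For each $g\in\mathcal G$ there is a limit chain $(\R,\mu,A,M)$ such that $Dv(g)=\mu(\Id-A)^{-1}M$. Let $\om\in\Om$, and let $(Y_t)_{0\le t<1}$ be the Markov chain on $\R$ with initial law $\mu(\om,\cdot)$ and transition matrices
\[
P(r,t):=\exp\Big(A\ln\frac{1-r}{1-t}\Big),\qquad0\le r\le t<1.
\]
Along any admissible sequence for $g$ and $\om$, the process $(Z_t)_t$ converges in law in $C([0,1],\RR^S)$ to $\big(\int_0^tM(Y_r,\cdot)\,dr\big)_t$. In particular, uniformly in $t$,
\[
\EE[Z_t]\longrightarrow\int_0^t\mu(\om,\cdot)(1-r)^{-A}M\,dr .
\]
\end{theorem}

In the terminology of \cite{SV}, case $(b)$ of Definition~\ref{adm} shows that games with generic payoffs have a strong limit optimal trajectory for the occupation measure. Theorem~\ref{env} also gives an envelope formula with no genericity assumption.

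\begin{corollary}\label{path}
Let $\om\in\Om$, and let $a\mapsto g_a$ be an absolutely continuous path in $\RR^S$. For almost every $a$, each accumulation point $\pi$ of the occupation measures of an admissible sequence for $g_a$ and $\om$ satisfies
$\frac{d}{da}v(g_a)(\om)=\langle\pi,\frac{d}{da}g_a\rangle$.
\end{corollary}
\begin{proof}
We argue as in \cite{BP}. Since $v$ is Lipschitz, both derivatives exist for almost every $a$. For all but countably many $a$, there are $a'\ne a$ arbitrarily close to $a$ such that $g_{a'}$ lies in the stratum $\Sigma$ of $g_a$. When both conditions hold, $\frac d{da}g_a$ is tangent to $\Sigma$ and the chain rule applies to $v|_\Sigma$.
\end{proof}

The theorems are proved in Sections~\ref{proof1} and~\ref{proof2}. We need two known results.

\medskip\noindent\textbf{Lipschitz selections} (Fefferman and Shvartsman \cite{FS}). \emph{There is a constant $c_d$ with the following property. Let $F$ assign a nonempty compact convex subset of $\RR^d$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^d$ points has a $C$-Lipschitz selection, then $F$ has a $c_dC$-Lipschitz selection.}

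\medskip\noindent\textbf{Periods of nonexpansive maps} (Weller, Sine, Nussbaum; see \cite{Nu,Si} and \cite[Chapter 4]{LN}). \emph{There is an integer $N\ge1$, depending only on $d$, such that if $X\subset\RR^d$ is compact and $F:X\to X$ is nonexpansive for the maximum norm, then $(F^{kN}(z))_k$ converges for each $z\in X$.}

\medskip
We fix this $N$ from now on. A nonexpansive map of a compact set onto itself is an isometry. In that case $\|F^Nz-z\|=\|F^{(k+1)N}z-F^{kN}z\|\to0$, so that
\begin{equation}\label{per}
F(X)=X\quad\Longrightarrow\quad F^N=\Id\text{ on }X.
\end{equation}

\subsection{A Lipschitz corrector}
Fix a parametrization. For stationary $x,y$, define an affine map $T^{x,y}_\la$ of $\RR^\Om$ by
\[
T^{x,y}_\la(u)(\om):=\la f(\om,x(\om),y(\om))+(1-\la)(Q^{x,y}u)(\om).
\]

\begin{definition}
A \emph{block} $b$ is a list of vectors $w^0,\dots,w^N\in\RR^\Om$ and of stationary pairs $(x^1,y^1),\dots,(x^N,y^N)$. Its \emph{defect} $e_\la(b)$ is the least $e$ such that $\|w^N-w^0\|\le e$ and, for all $1\le l\le N$ and $(\om,i,j)\in S$,
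\[
H_\la[w^l](\om,i,y^l(\om))-e\ \le\ w^{l-1}(\om)\ \le\ H_\la[w^l](\om,x^l(\om),j)+e .
\]
We put $T^b_\la:=T_\la^{x^1,y^1}\circ\dots\circ T_\la^{x^N,y^N}$.
\end{definition}

A block with a small defect is an approximate periodic solution of the Shapley equation. The next result differentiates all such solutions at once with respect to $p$, in a Lipschitz way. The map $U_\la$ is analogous to the vector fields of Lipschitz stratification theory \cite{Mo}.

\begin{proposition}\label{corr}
For generic $p$ there is $C$ such that, for all small $\la$, there is a $C$-Lipschitz map $U_\la:\RR^\Om\to\RR^\Om$ with $U_\la(v)=\bar u$ and
\[
\big\|T^b_\la\big(U_\la(w^0)\big)-U_\la(w^0)\big\|\le C\,e_\la(b)\quad\text{for every block }b.
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: finitely many blocks.} Say that blocks $b_1,\dots,b_{2^d}$, with initial vectors $w^0_1,\dots,w^0_{2^d}$, are \emph{$C$-solvable} if there are $u_1,\dots,u_{2^d}\in\RR^\Om$ such that, for all $k,k'$,
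\begin{gather}
\|T^{b_k}_\la(u_k)-u_k\|\le Ce_\la(b_k),\qquad\|u_k-\bar u\|\le C\|w^0_k-v\|,\label{s1}\\
\|u_k-u_{k'}\|\le C\|w^0_k-w^0_{k'}\|.\label{s2}
\end{gather}
This is a semi-algebraic property. We claim that for generic $p$ there is $C$ such that, for all small $\la$, any $2^d$ blocks are $C$-solvable.

By Lemma~\ref{sel}, we may assume that the blocks are semi-algebraic functions of $(p,\la)$. For each of them, define the residuals
\[
\chi^l(\om):=H_\la[w^l](\om,x^l(\om),y^l(\om))-w^{l-1}(\om).
\]
Apply Lemma~\ref{der} to the coordinates of $w^l$, $x^l$, $y^l$, $\chi^l$, $w^N-w^0$ and $w^0-v$ for each block, and to those of the differences $w^0_k-w^0_{k'}$. For generic $p$, this gives a common constant $C_0$. Put $u_k:=\partial w^0_k$. Then \eqref{s2} and the second inequality in \eqref{s1} hold with constant $C_0$.

For the first inequality, fix a block with defect $e$, an index $l$ and a state $\om$. Write $x,y$ for $x^l(\om),y^l(\om)$, and put
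\[
a_i:=H_\la[w^l](\om,i,y)-w^{l-1}(\om),\qquad a'_j:=H_\la[w^l](\om,x,j)-w^{l-1}(\om).
\]
We have $a_i\le e$ and $\sum_ix_ia_i=\chi^l(\om)\in[-e,e]$, whence $\sum_ix_i|a_i|\le3e$. Likewise $\sum_jy_j|a'_j|\le3e$. Differentiating the residual gives
\[
\partial\chi^l(\om)=T_\la^{x^l,y^l}(\partial w^l)(\om)-\partial w^{l-1}(\om)+\sum_i\partial x_i\,a_i+\sum_j\partial y_j\,a'_j .
\]
Since $|\partial\chi^l(\om)|\le C_0e$, $|\partial x_i|\le C_0x_i$ and $|\partial y_j|\le C_0y_j$, we obtain
\[
\|T_\la^{x^l,y^l}(\partial w^l)-\partial w^{l-1}\|\le7C_0e .
\]
The maps $T_\la^{x^l,y^l}$ are nonexpansive, and $\|\partial w^N-\partial w^0\|\le C_0e$. Hence $\|T^b_\la(\partial w^0)-\partial w^0\|\le(7N+1)C_0e$. This proves the claim.

\smallskip\noindent\textbf{Step 2: all blocks.} Fix $p$, $C$ and $\la$ as in the claim. For a block $b$, let $F(b)$ be the set of vectors $u$ which satisfy both inequalities in \eqref{s1}. It is nonempty, compact and convex. For $\ep>0$, define the distance between two distinct blocks as $\ep$ plus the distance between their initial vectors. By Step 1 and the theorem of Fefferman and Shvartsman, $F$ has a $c_dC$-Lipschitz selection for this distance.

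By Tychonoff's theorem, these selections have a cluster point $u\in\prod_bF(b)$ as $\ep\to0$. It satisfies $\|u(b_1)-u(b_2)\|\le c_dC\|w^0_1-w^0_2\|$ for any two blocks. So $u(b)$ depends only on the initial vector of $b$. Every vector is the initial vector of some block, and we set $U_\la(w^0):=u(b)$.
\end{proof}

\subsection{The variation of the continuation values}\label{var}
In this section $g$ is any fixed payoff. Our goal is to show that $N$ consecutive continuation values usually form a block with a small defect. We begin with two estimates, the second of which follows the method of Neyman \cite{Ne} and Ziliotto \cite{Z}.

\begin{lemma}\label{rate}
There are $C$ and $\al\in(0,\frac12]$ such that, for every evaluation and every $m$ with $r_m>0$,
\[
\|w_m-w_{m+1}\|\le2\|g\|\la_m\qquad\text{and}\qquad\|w_m-v\|\le C\la_m^\al .
\]
\end{lemma}
\begin{proof}
It is enough to take $m=1$. The vectors $w_1$ and $(1-\theta_1)w_2$ are the values for the weights $(\theta_k)_{k\ge1}$ and $(\theta_{k+1})_{k\ge1}$, which are at $\ell^1$-distance $\theta_1$. This gives the first bound.

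The function $\la\mapsto v_\la$ has a Puiseux expansion at $0$ and is Lipschitz away from $0$. So, with $v_0:=v$, there are $C$ and $\al\in(0,\frac12]$ such that $\|v_\la-v_{\la'}\|\le C|\la^\al-\la'^\al|$ on $[0,1]$. By \eqref{lip},
\[
r_k\|w_k-v_{\la_k}\|\le r_{k+1}\|w_{k+1}-v_{\la_{k+1}}\|+Cr_{k+1}|\la_{k+1}^\al-\la_k^\al|,
\]
where the right-hand side is $0$ if $r_{k+1}=0$. Since $\la_k^\al=\theta_k^\al r_k^{-\al}$,
\[
r_{k+1}|\la_{k+1}^\al-\la_k^\al|\le\theta_k^\al-\theta_{k+1}^\al+\theta_1^\al\int_{r_{k+1}}^{r_k}\al r^{-\al}\,dr .
\]
Summing over $k$ yields $\|w_1-v_{\la_1}\|\le2C\theta_1^\al$, and the second bound follows.
\end{proof}

The next lemma turns a bound on the oscillation of a long sequence into a bound on its short increments. Applying the pigeonhole principle to the coordinates which realize the norm is a usual device in the theory of nonexpansive maps \cite{LN}.

\begin{lemma}\label{pig}
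For each $\kappa\in(0,1)$ there is $K=K(d,\kappa)$ with the following property. Let $\ep>0$ and $z_0,\dots,z_L\in\RR^d$, and put $D(k,n):=\|z_{k+n}-z_k\|$. Suppose that, whenever $n\ge0$ and $0\le k\le k'\le L-n$,
\[
D(k,n)\le\min\{n,\ep L\}\qquad\text{and}\qquad D(k,n)\le D(k',n)+\ep n .
\]
Then $D(0,n)\le2d+K\ep L^\kappa n$ for all $n\le L/2$.
\end{lemma}
\begin{proof}
By strict concavity, there is $\eta\in(0,1)$ such that
\begin{equation}\label{conc}
\tfrac12\big((1+a)^{1-\kappa}+(1-a)^{1-\kappa}\big)\le(1-\eta)^2\qquad\text{for }\tfrac1{4d}\le a\le1 .
\end{equation}
On the finite set of pairs $(k,n)$ of nonnegative integers with $k+n<L$, define
\[
B(k,n):=\frac{2\ep}{\eta}\,\frac{L^{1+\kappa}n^{1-\kappa}}{L-k-n}\ \ge\ \frac{2\ep}{\eta}\,\frac{Ln}{L-k-n}\ \ge\ \frac{2\ep n}{\eta}.
\]
It suffices to prove $D\le B+2d$, which gives the result with $K=4/\eta$. Suppose that $D-B$ has a maximum larger than $2d$, attained at $(k,n)$. Then $n>2d$, because $D(k,n)\le n$. Also $n<\eta(L-k-n)$, because $D(k,n)\le\ep L$.

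Let $h:=\lfloor n/(2d)\rfloor\ge n/(4d)$. The norm is the maximum of $2d$ linear forms. Hence, among the $2d+1$ integers $k,k+h,\dots,k+2dh$, there are $k_1<k_2$ for which the norms of $z_{k_1+n}-z_{k_1}$ and $z_{k_2+n}-z_{k_2}$ are realized by the same form $\ell$. Put $c:=k_2-k_1$, so that $n/(4d)\le c\le n$. Then
\begin{align*}
2D(k,n)-2\ep n&\le D(k_1,n)+D(k_2,n)=\ell(z_{k_2+n}-z_{k_1})+\ell(z_{k_1+n}-z_{k_2})\\
&\le D(k_1,n+c)+D(k_2,n-c).
\end{align*}
At both new pairs, the denominator of $B$ is at least $L-k-2n\ge(1-\eta)(L-k-n)>0$. So \eqref{conc} gives
\[
B(k_1,n+c)+B(k_2,n-c)\le2(1-\eta)B(k,n)\le2B(k,n)-4\ep n .
\]
Thus $D-B$ is strictly larger at one of the new pairs than at $(k,n)$, a contradiction.
\end{proof}

Fix $\rho\in(0,1)$ and put $\be:=\al/3$. Until the end of the proof of Proposition~\ref{typea}, $C$ denotes constants which may depend on $\rho$ but not on the evaluation or the strategies. We divide the stages with $r_m\ge\rho$ into intervals on which $\la_m$ is almost constant.

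\begin{definition}
The \emph{scale} of such a stage $m$ is the power $\vt$ of $\frac12$ such that $\vt/2<\theta_m\le\vt$. A \emph{phase} is a maximal set of such stages which share the same $\vt$, $\lfloor\theta_m/\vt^{1+\be}\rfloor$ and $\lfloor r_m/\vt^\be\rfloor$. A stage $m$ of scale $\vt$ is \emph{good} if $m+L$ is in the same phase as $m$, where $L:=\lceil\vt^{2\be-1}\rceil$, and it is \emph{bad} otherwise.
\end{definition}

Since $\theta_m$ and $r_m$ are monotone, the phases are intervals, and at most $3\vt^{-\be}$ of them have scale $\vt$. Within a phase of scale $\vt$, we have $\la_m\le\vt/\rho$, and the total variation of $\la_m=\theta_m/r_m$ is at most $C\vt^{1+\be}$. The bad stages of this phase have total weight at most $L\vt\le2\vt^{2\be}$. As all scales are at most $2\theta_1$, summing geometric series gives
\begin{equation}\label{sums}
\sum_{\text{phases}}\vt^\al\le C\theta_1^{2\be}\qquad\text{and}\qquad\sum_{m\text{ bad}}\theta_m\le C\theta_1^\be .
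\end{equation}

\begin{proposition}\label{reg}
As $\theta_1\to0$, the ratio $\|w_{m+N}-w_m\|/\theta_m$ tends to $0$, uniformly over the evaluations and their good stages $m$.
\end{proposition}
\begin{proof}
Take a sequence of evaluations with $\theta_1\to0$ and, for each of them, a good stage $m$, with scale $\vt$. Then $\vt\to0$ and $L\to\infty$. It is enough to show that the ratio tends to $0$ along a subsequence. Let $c:=1+2\|g\|/\rho$, and put
\[
z_k:=\frac{w_{m+k}-w_m}{c\vt},\qquad0\le k\le L.
\]
By Lemma~\ref{rate}, $\|z_{k+1}-z_k\|\le1$ and $\|z_k-z_{k'}\|\le C\vt^{3\be-1}\le C\vt^\be L$. By \eqref{lip},
\[
\|w_l-w_{l+n}\|\le\|w_{l+1}-w_{l+n+1}\|+2\|g\|\,|\la_l-\la_{l+n}| .
\]
The sum of $|\la_l-\la_{l+n}|$ over $m\le l\le m+L-n$ is at most $n$ times the total variation of $(\la_l)$ on the phase, hence at most $Cn\vt^{1+\be}$. So Lemma~\ref{pig} applies with $\ep=C\vt^\be$. Taking $\kappa=\be/2$, we get
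\[
\|z_n\|\le2d+C\vt^{\be/2}n\qquad(n\le L/2).
\]

The map $F(z):=(\Phi_{\la_m}(w_m+c\vt z)-w_m)/(c\vt)$ is nonexpansive, and \eqref{lip} gives $\|F(z_{k+1})-z_k\|\le C\vt^\be$ for $k<L$. By Ascoli's theorem and a diagonal argument, along a subsequence $F$ converges locally uniformly to a nonexpansive map $F_\infty$, and each $z_k$ converges to some $\bar z_k$. For all $k\ge0$ we have $\|\bar z_k\|\le2d$ and $F_\infty(\bar z_{k+1})=\bar z_k$. Moreover $\bar z_0=0$, and
\[
\|F_\infty^k(0)\|=\|F_\infty^k(0)-F_\infty^k(\bar z_k)\|\le2d .
\]
The closure $X$ of $\{\bar z_k,F_\infty^k(0):k\ge0\}$ is therefore compact, and $F_\infty(X)=X$. By \eqref{per}, $\bar z_N=F_\infty^N(\bar z_N)=0$. Since $\vt\le2\theta_m$, this is the desired conclusion.
\end{proof}

\subsection{Proof of Theorem~\ref{env}}\label{proof1}
We first treat a single parametrization.

\begin{proposition}\label{typea}
Fix a parametrization. For generic $p$, every $\om$ and every admissible sequence for $g_p$ and $\om$, one has $\langle\pi^n,f\rangle\to\bar u(\om)$.
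\end{proposition}
\begin{proof}
Take $p$ satisfying the conclusions of Propositions~\ref{bound} and~\ref{corr}. The former settles case $(b)$ of Definition~\ref{adm}. For case $(a)$, consider a locally $\de$-optimal pair in $\Ga_\theta(\om)$, with $\de\le1$ and $\theta_1$ small.

\smallskip\noindent\textbf{Step 1: reduction to Markov strategies.} As in \cite{COZ}, consider a single decision maker who, at stage $m$ and in state $\om'$, chooses a pair of $\de\la_m$-optimal mixed actions of $H_{\la_m}[w_{m+1}](\om',\cdot,\cdot)$. These action sets are compact. By dynamic programming, the maximum and the minimum of $\EE\sum_m\theta_mf(s_m)$ over all policies are attained by Markov policies. We may therefore assume that the strategies are given by stationary pairs $(x_m,y_m)_{m\ge1}$ which satisfy the local optimality condition in every state.

Put $T_m:=T_{\la_m}^{x_m,y_m}$ and $T_{m,m'}:=T_m\circ\dots\circ T_{m'-1}$. The latter map is $(r_{m'}/r_m)$-Lipschitz. Let $\phi_m\in\RR^\Om$ be the expectation of $\sum_{k\ge m}\theta_kf(s_k)/r_m$, as a function of the state at stage $m$. Then $\phi_m=T_m(\phi_{m+1})$, $\|\phi_m\|\le\|f\|$ and $\phi_1(\om)=\langle\pi,f\rangle$.

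\smallskip\noindent\textbf{Step 2: cutting into phases.} Fix $\rho\in(0,1)$, and assume $N\theta_1\le\rho/2$. Let $\mathcal M$ be the set of stages $m\equiv1\pmod N$ such that $r_m\ge\rho$, and let $m^*:=N+\max\mathcal M$. Then $\rho/2\le r_{m^*}<\rho$. For each phase which meets $\mathcal M$, let $m'$ be its first element in $\mathcal M$, and let $m''-N$ be its last. The intervals $[m',m'')$ form a partition of $[1,m^*)$. Since $\phi_1=T_{1,m^*}(\phi_{m^*})$ and all the maps are nonexpansive,
\begin{equation}\label{cut}
\|\phi_1-\bar u\|\le\rho\,(\|f\|+\|\bar u\|)+\sum_{\text{phases}}\|T_{m',m''}(\bar u)-\bar u\|.
\end{equation}

\smallskip\noindent\textbf{Step 3: one phase.} Fix such a phase, with scale $\vt$. Put $\la:=\la_{m'}$ and $u_m:=U_\la(w_m)$. For $m'\le m\le m''$ we have $\la_m\le2\vt/\rho$, so that Proposition~\ref{corr} and Lemma~\ref{rate} give
\begin{equation}\label{ends}
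\|u_m-\bar u\|\le C\|w_m-v\|\le C\vt^\al .
\end{equation}
For $m\in\mathcal M\cap[m',m'')$, let $b$ be the block formed by $w_m,\dots,w_{m+N}$ and the pairs $(x_k,y_k)$, $m\le k<m+N$. Put
\[
\ep_m:=\|w_{m+N}-w_m\|+\sum_{k=m}^{m+N-1}\big(|\la_k-\la|+\de\la_k\big).
\]
Replacing $\la_k$ by $\la$ changes $H_{\la_k}[w_{k+1}]$ by at most $2\|g\|\,|\la_k-\la|$. Local optimality thus gives $e_\la(b)\le C\ep_m$. In the same way, since $u_m$ is bounded, $\|T_{m,m+N}(u_m)-T^b_\la(u_m)\|\le C\ep_m$. By Proposition~\ref{corr}, we also have $\|T_\la^b(u_m)-u_m\|\le C\ep_m$ and $\|u_{m+N}-u_m\|\le C\ep_m$. Together, these bounds yield
\[
\|T_{m,m+N}(u_{m+N})-u_m\|\le C\ep_m .
\]
Adding these inequalities, and using \eqref{ends} at $m'$ and $m''$, we get
\[
\|T_{m',m''}(\bar u)-\bar u\|\le C\vt^\al+C\sum_{m\in\mathcal M\cap[m',m'')}\ep_m .
\]

\smallskip\noindent\textbf{Step 4: summation.} By Lemma~\ref{rate}, $\ep_m\le C\theta_m$ for all $m\in\mathcal M$. If $m$ is good and $\theta_1$ is small, the stages $m,\dots,m+N$ lie in one phase. Proposition~\ref{reg} then gives $\ep_m\le(C\de+o(1))\theta_m$, uniformly as $\theta_1\to0$. By \eqref{sums} and \eqref{cut},
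\[
\|\phi_1-\bar u\|\le\rho\,(\|f\|+\|\bar u\|)+C\de+o(1).
\]
Let $\theta_1$ and $\de$ tend to $0$, and then let $\rho$ tend to $0$.
\end{proof}

We can now construct the strata, by induction on the dimension, starting from $\RR^S$. Any semi-algebraic subset of $\RR^S$ is a finite disjoint union of points and of images of open boxes under semi-algebraic $C^1$ embeddings $p\mapsto g_p$ \cite{BCR}. Each point is taken as a stratum. From each box, remove a relatively closed, nowhere dense semi-algebraic set, outside which $v(g_p)$ is $C^1$ and Proposition~\ref{typea} holds for each coordinate of $p$. The image of what remains is taken as a stratum. Its tangent spaces are spanned by the vectors $\partial g_p$, so the conclusion of the theorem holds on it by linearity. The images of the removed parts form a semi-algebraic set of lower dimension, to which we apply the same procedure. This proves Theorem~\ref{env}. \qed

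\subsection{Proof of Theorem~\ref{main}}\label{proof2}
Let $g\in\mathcal G$. Choose optimal stationary strategies of $\Ga_\la$ which are semi-algebraic in $\la$. Proposition~\ref{form} and Theorem~\ref{env} give a limit chain such that $Dv(g)=\mu BM$, where $B:=(\Id-A)^{-1}$.

Fix an admissible sequence and omit its index. Let $\F_t$ be generated by the history up to the state $\om_{m(t)}$, and put $\xi_t:=\mu(\om_{m(t)},\cdot)\in\De(\R)$. Let $\tilde\mu$ be the $S\times\R$ matrix whose row $(\om',i,j)$ is $\mu(\om',\cdot)$. Then $M\tilde\mu=\Id$ and $Z_t\tilde\mu=\int_0^t\xi_r\,dr$.

\smallskip\noindent\textbf{Step 1: an approximate martingale.} Uniformly in $t\in[0,1)$ and in the histories of positive probability,
\begin{equation}\label{mart}
\EE[Z_1\,|\,\F_t]=Z_t+(1-t)\,\xi_tBM+o(1).
\end{equation}
Otherwise, along a subsequence, there are times and histories at which the error stays away from $0$, and we may assume that they end in the same state. The error is at most $1-t+2\theta_1$, so $1-t$ stays away from $0$. The normalized remaining evaluations and the continuation strategies then form an admissible sequence. This contradicts Theorem~\ref{env}.

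\smallskip\noindent\textbf{Step 2: frequencies inside the classes.} Let $X_t:=Z_t-\big(\int_0^t\xi_r\,dr\big)M$. Multiplying \eqref{mart} on the right by $\Id-\tilde\mu M$ shows that $X$ is uniformly within $o(1)$ of a martingale. Its coordinates are $1$-Lipschitz, and $X_0=0$. Cut $[0,t]$ into $k$ equal parts. The orthogonality of martingale increments gives $\limsup\EE[X_t(s)^2]\le1/k$ for each $s\in S$ and $t<1$. As $k$ is arbitrary, $X\to0$ in probability, uniformly on $[0,1]$.

\smallskip\noindent\textbf{Step 3: transitions between the classes.} Multiplying \eqref{mart} by $\tilde\mu$ shows that $\int_0^t\xi_a\,da+(1-t)\xi_tB$ is uniformly within $o(1)$ of a martingale. Fix $r<1$, and put $\psi(t):=\EE[\xi_t\,|\,\F_r]$ for $t\ge r$. Then
\[
\int_r^t\psi(a)\,da+(1-t)\psi(t)B=(1-r)\xi_rB+o(1).
\]
Without the error term, this equation is equivalent to $(1-t)\psi'=\psi A$ and $\psi(r)=\xi_r$. By Gronwall's lemma,
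\begin{equation}\label{trans}
\EE[\xi_t\,|\,\F_r]=\xi_rP(r,t)+o(1)\qquad(r\le t<1),
\end{equation}
uniformly in the history.

\smallskip\noindent\textbf{Step 4: moments.} Let $\epsilon(t)$ be the probability that $\om_{m(t)}$ belongs to no class of $\R$. Since $\EE[Z_1]\to\mu(\om,\cdot)BM$, we have $\int_0^1\epsilon(t)\,dt\to0$. When $\om_{m(t)}$ belongs to a class, $\xi_t$ is a Dirac mass, so that $\xi_t(R)\xi_t(R')=\mathbf 1_{\{R=R'\}}\xi_t(R)$.

Let $t_1<\dots<t_k<1$ and $R_1,\dots,R_k\in\R$. Conditioning successively on $\F_{t_{k-1}},\dots,\F_{t_1},\F_0$ and using \eqref{trans}, we obtain
\[
\Big|\EE\prod_{l=1}^k\xi_{t_l}(R_l)-\PP(Y_{t_1}=R_1,\dots,Y_{t_k}=R_k)\Big|\le\sum_{l=1}^k\epsilon(t_l)+o(1).
\]
Integrate with respect to the times. By dominated convergence, all joint moments of the variables $\int_0^t\xi_r(R)\,dr$ converge to those of the variables $\int_0^t\mathbf 1_{\{Y_r=R\}}\,dr$. These variables are bounded, so their finite-dimensional laws converge. The paths are $1$-Lipschitz, so their laws are tight. Together with Step 2, this proves the theorem. \qed

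\subsection{Illustration, and the case of Markov strategies}\label{ill}
Consider the following variant of the Big Match \cite{BF}. The states are $0$, $1$ and two absorbing states $+$ and $-$. The actions are $\mathsf T,\mathsf B,\mathsf C$ for player 1 and $\mathsf L,\mathsf R$ for player 2. The transitions from the states $0$ and $1$ are as follows:
\begin{itemize}
\item $(\mathsf T,\mathsf L)$ leads to $+$, and $(\mathsf T,\mathsf R)$ leads to $-$;
\item $\mathsf B$ leads to $0$;
\item $\mathsf C$ leads to $1$, except that $(\mathsf C,\mathsf R)$ leads from $1$ to $0$.
\end{itemize}
Let $g^0$ be equal to $\pm1$ in the states $\pm$, to $-1$ at $(0,\mathsf B,\mathsf L)$, to $1$ at $(0,\mathsf B,\mathsf R)$, and to $-2$ elsewhere. The initial state is $0$, and $g$ is any payoff in a small neighbourhood of $g^0$.

\smallskip\noindent\textbf{The limit chain.} Let $v_\pm$ be the values of the absorbing states, where both players will always play optimally. Put $g_j:=g(0,\mathsf B,j)$. Define $y$, $v^*$ and $c$, which are close to $\frac12$, $0$ and $1$, by
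\[
v^*=yv_++(1-y)v_-=yg_{\mathsf L}+(1-y)g_{\mathsf R},\qquad c:=\frac{g_{\mathsf R}-g_{\mathsf L}}{v_+-v_-}.
\]
With $\zeta_{\mathsf L}:=v_+-v^*$ and $\zeta_{\mathsf R}:=v_--v^*$, we have $y\zeta_{\mathsf L}+(1-y)\zeta_{\mathsf R}=0$ and $g_j-v^*=-c\zeta_j$.

Player 2 guarantees $v^*$ by playing $\mathsf L$ with probability $y$. If player 1 plays $\mathsf T$ with conditional probability $p_m$ at stage $m$, his payoff in $\Ga_\la$ is at least
\begin{equation}\label{acc}
v^*+\EE\sum_{m:\ \om_m\in\{0,1\}}(1-\la)^{m-1}\big(\la(g(s_m)-v^*)+(1-\la)p_m\zeta_{j_m}\big).
\end{equation}
So he guarantees $v^*-O(\la)$ by playing $\mathsf T$ with probability $c\la$ and $\mathsf B$ otherwise. Therefore
\[
v(g)(0)=v^*=\frac{g_{\mathsf R}v_+-g_{\mathsf L}v_-}{v_+-v_-+g_{\mathsf R}-g_{\mathsf L}} .
\]
The derivative of $v^*$ with respect to a bonus paid in state $0$ is $1/(1+c)$. This agrees with \eqref{fact}: under the two stationary strategies above, the class $\{0\}$ is left forever at rate $c$. By Theorem~\ref{main}, for generic $g$ near $g^0$ and along every admissible sequence, the probability of no absorption before time $t$ tends to $(1-t)^c$.

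\begin{proposition}\label{markov}
For every $g$ close enough to $g^0$, there are $\la_n\to0$, $\de_n\to0$ and pairs of $\de_n$-optimal Markov strategies of $\Ga_{\la_n}(0)$ under which the probability of no absorption before time $t$ tends to $(1-t)^{c+1}$.
\end{proposition}
\begin{proof}
Player 2 plays as above. Fix $k$, and let player 1 repeat the following pattern of $k+2$ stages, numbered $0,\dots,k+1$. He plays $\mathsf C$ at stage $0$ and $\mathsf B$ at stage $k+1$. At stage $l\in\{1,\dots,k\}$, in state $0$, he plays $\mathsf T$ with probability $c\la$ and $\mathsf B$ otherwise. In state $1$, he plays $\mathsf T$ with probability $(4+y^{1-l})\la$ and $\mathsf C$ otherwise.

We bound the contribution of one period to \eqref{acc}, against any sequence of actions of player 2. Up to an error $O_k(\la^2)$, we may ignore the discounting and the probability of earlier absorption within the period. The stages $1,\dots,k$ spent in state $0$ contribute nothing. For $g$ close to $g^0$ we have $g(s)-v^*\ge-3$ for all $s$, and $4\zeta_{\mathsf L}\ge3$. So, in state $1$ at stage $l$, the action $\mathsf L$ contributes at least $\la y^{1-l}\zeta_{\mathsf L}$. The action $\mathsf R$ ends the stay in state $1$, and contributes at least $\la(y^{1-l}\zeta_{\mathsf R}+4\zeta_{\mathsf R}-3)$. Now
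\[
\sum_{l'=1}^{l-1}y^{1-l'}\zeta_{\mathsf L}+y^{1-l}\zeta_{\mathsf R}=\zeta_{\mathsf R}.
\]
Hence one period, including its first and last stages, contributes at least $-C\la-O_k(\la^2)$, with $C$ independent of $k$. The strategy thus guarantees $v^*-C/k-O_k(\la)$.

Against the strategy of player 2, the state at stage $l$ of a period is $1$ with probability $y^{l-1}+O_k(\la)$. The probability of absorption during a period is therefore
\[
\la\sum_{l=1}^k\big(y^{l-1}(4+y^{1-l})+(1-y^{l-1})c\big)+O_k(\la^2)=\la\big((c+1)k+O(1)\big)+O_k(\la^2).
\]
It remains to take $k=n$ and to let $\la_n$ tend to $0$ fast enough.
\end{proof}

Thus ``stationary'' cannot be replaced by ``Markov'' in case $(b)$ of Definition~\ref{adm}, whatever the choice of the dense set $\mathcal G$. Example~\ref{ex1} shows, in turn, that the conclusion of Theorem~\ref{main} does not hold for all payoffs.

\end{document}
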